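# Can Kronecker Covariances Be Fitted to High Accuracy in Parallel?

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum likelihood estimation of a Kronecker-structured covariance, Tyler's robust estimator, and the Forster transform are all instances of operator scaling. Published worst-case algorithms for this problem take polynomially many sequential iterations. We give a randomized algorithm that reaches error $\varepsilon$ in depth $O(\log(n/\varepsilon)\log^2 n)$ and work $\mathrm{poly}(n)$, where $n$ is the sum of the dimensions, the sample size and $\log(1/\varepsilon)$. It applies to every dataset with bounded likelihood, and its operation count does not depend on conditioning. Operator scaling is therefore in RNC even at quasi-polynomially small error. When the two dimensions are coprime, the depth drops to $O(\log^3 n)$, which permits exponentially small error. The algorithm repeatedly duplicates the data and keeps the residuals of a regression on random Kronecker features. Its sampling errors can far exceed $\varepsilon$. We show that they are harmless because the error attached to each subspace is proportional to the curvature of the objective along that subspace.

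## 1 Introduction

Matrix-valued data are often modeled with a covariance that factors into a row part and a column part. Fitting the two factors by maximum likelihood is equivalent to *operator scaling* (Gurvits, 2004; Améndola et al., 2021). The same problem contains Tyler's M-estimator (Tyler, 1987) and the *Forster transform* (Forster, 2002). The latter underlies algorithms for robust subspace recovery (Hardt and Moitra, 2013) and for learning halfspaces without a margin (Diakonikolas et al., 2023).

An unstructured Gaussian covariance is fitted by one matrix product, and least squares by one matrix inversion. Both take polylogarithmic parallel time. The structured estimators above solve nonlinear equations, and the methods for computing them move toward the solution in short steps. Since the solution can be exponentially ill-conditioned even for inputs with small entries, the worst-case guarantees involve polynomially many steps. We ask *whether this sequential cost is necessary*, and *how much accuracy polylogarithmic depth can deliver*.

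**Our contributions.** We show that a few rounds of linear algebra suffice on every instance, even at high accuracy.

- **Scaling by repeated regression.** In Section 2, we show that $T$ rounds of random regression, each of size polynomial in $T$ and the dimensions, approximately locate a point whose optimality gap is $2^{-T}$ up to a dimension factor (Theorem 1).
- **A parallel high-accuracy method.** In Section 3, we refine this point to error $\varepsilon$, with depth nearly linear and work polynomial in $\log(1/\varepsilon)$ (Theorem 2). For coprime dimensions, the depth is polynomial in $\log\log(1/\varepsilon)$ (Theorem 3).

### 1.1 Related Works

**Algorithms for scaling.** The flip-flop iteration (Dutilleul, 1999; Gurvits, 2004) needs a number of steps polynomial in the input length and $1/\varepsilon$ (Garg et al., 2020). Allen-Zhu et al. (2018) reduce the dependence on accuracy to $\mathrm{polylog}(1/\varepsilon)$, still with polynomially many iterations. For Forster transforms of $m$ points, Diakonikolas et al. (2023) remove the dependence on bit length, and Dadush and Ramachandran (2024) obtain $O(m^3\log(m/\varepsilon))$ iterations. Faster convergence is known under expansion, conditioning or distributional assumptions (Kwok et al., 2019; Franks and Moitra, 2020; Jambulapati et al., 2025). To our knowledge, no published algorithm for operator scaling or Forster transforms has polylogarithmic worst-case depth.

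**Kronecker blow-ups.** Whether a scaling exists can be decided from the rank of a random blow-up $\sum_i G_i\otimes A_i$ (Derksen and Makam, 2017). For bipartite matching, the commutative case of this decision problem, Chatterjee et al. (2026) give a deterministic parallel algorithm. Mai and Speicher (2024) express the optimal value as the determinant of an infinite blow-up. We need the scaling itself, to an accuracy much finer than the reciprocal of the blow-up size.

**Random projections.** The equation in Definition 2 is a matrix Dyson equation (Helton et al., 2007) and extends the multivariate $t$ scatter equation (Kent and Tyler, 1991). Its scalar case describes the residuals of random projections (Dereziński et al., 2020). Doubling a small gap while keeping the instance size fixed is reminiscent of the parallel Laplacian solver of Peng and Spielman (2014).

## 2 A Theory of Scaling by Repeated Regression

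**Notations.** For a list $\mathcal B=(B_i)$ of real $D\times q$ matrices, let $\Phi_{\mathcal B}(X)=\sum_iB_iXB_i^\top$ and $\Phi_{\mathcal B}^*(Y)=\sum_iB_i^\top YB_i$. We drop the subscript when it is clear. The Thompson distance $d(X,X')$ between positive definite matrices is the least $t$ with $e^{-t}X\preceq X'\preceq e^tX$. Projectors are orthogonal. The symbols $C$ and $O(\cdot)$ stand for absolute constants.

### 2.1 Problem Setup: Kronecker Maximum Likelihood

**Definition 1 (Operator scaling).** Given $\mathcal A=(A_1,\dots,A_m)$ in $\mathbb R^{p\times q}$, minimize
$$\ell(X,Y)=\operatorname{tr}\big(Y\Phi_{\mathcal A}(X)\big)-\tfrac1q\log\det X-\tfrac1p\log\det Y$$
over $X,Y\succ0$. Write $\ell^*$ for the infimum.

Up to normalization, $\ell$ is the negative log-likelihood of the centered matrix normal model with precision factors $X$ and $Y$.

**Assumption 1 (Bounded likelihood).** $\ell^*>-\infty$.

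The infimum need not be attained. Assumption 1 forces $\Phi_{\mathcal A}(I)\succ0$ and $\Phi_{\mathcal A}^*(I)\succ0$. For fixed $X$, the best $Y$ is $(p\,\Phi_{\mathcal A}(X))^{-1}$, with value $1+\log p+f(X)$, where
$$f(X)=\tfrac1p\log\det\Phi_{\mathcal A}(X)-\tfrac1q\log\det X,\qquad f^*=\inf f.$$

**Example 1.** For points $v_1,\dots,v_m\in\mathbb R^q$, take $p=m$ and $A_i=e_iv_i^\top$. Then $f(X)=\frac1m\sum_i\log(v_i^\top Xv_i)-\frac1q\log\det X$ is Tyler's objective. Assumption 1 holds exactly when no subspace $V$ contains more than $m\dim(V)/q$ of the points (Barthe, 1998).

**Model of computation.** Work and depth count arithmetic operations, square roots, comparisons and fair coin flips. For matrices of order $n$, inverses, ranks, Cholesky factors and orthonormal bases of ranges and kernels take polynomial work and depth $O(\log^2n)$ (Csanky, 1976; Borodin et al., 1982). We treat bit complexity in Appendix B.2.

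**Regression pipeline.** We use three operations on a list $\mathcal B$.

- $\mathrm{Stack}_a$ returns the matrices $a^{-1/2}e_j\otimes B_i$, where $e_j$ ranges over the standard basis of $\mathbb R^a$. It replaces $\Phi(X)$ by $a^{-1}I_a\otimes\Phi(X)$.
- $\mathrm{Regress}_s$ draws independent uniform sign vectors $g_i\in\{\pm1\}^s$ and forms the design
$$L=\sum_ig_i^\top\otimes B_i=\Big[\sum_ig_{i1}B_i,\ \dots,\ \sum_ig_{is}B_i\Big].$$
It returns the least-squares residuals $(Q^\top B_i)$, where $Q$ is an orthonormal basis of $\ker L^\top$.
- $\mathrm{Shorten}$ takes the matrix with columns $\operatorname{vec}(B_i)$ and multiplies it on the right by an orthonormal basis of its row space. This leaves at most $Dq$ matrices and preserves $\Phi$.

**Algorithm 1** (parameters $T$ and $b$, with $p$ dividing $b$).

1. Set $\mathcal B\leftarrow\mathrm{Stack}_{qb/p}(\mathcal A)$.
2. Repeat $T$ times: $\mathcal B\leftarrow\mathrm{Shorten}(\mathrm{Regress}_b(\mathrm{Stack}_2(\mathcal B)))$. Abort if a design lacks full column rank.
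3. Output $\widehat X=(\sum_iB_i^\top B_i)^{-1}$.

Every round starts and ends with matrices of size $qb\times q$.

### 2.2 Locating a Near-Optimal Scaling

The analysis follows one object through all the rounds.

**Definition 2 (Equilibrium).** For real $\theta>0$, a matrix $U\succ0$ is a *$\theta$-equilibrium* of $\mathcal B$ if
$$U^{-1}=\Phi^*\big((I+\theta\Phi(U))^{-1}\big). \tag{1}$$
Equivalently, $U$ is a critical point of $F(U)=\log\det(I+\theta\Phi(U))-\theta\log\det U$.

An equilibrium of $\mathcal A$ at $\theta=(1-\tau)p/q$ has optimality gap $O(pq\tau)$. Stacking twice doubles $\theta$ and preserves the equilibrium. Regression on $s$ blocks lowers $\theta$ by $s$ and nearly preserves it. Each round therefore doubles the slack $D-q\theta$. After about $\log_2(1/\tau)$ rounds, $\theta$ is used up, and (1) suggests the output formula.

**Theorem 1 (Repeated regression).** *Under Assumption 1, let $\delta\in(0,1)$ and $2^T\ge8pq$. There is an explicit $b=\mathrm{poly}(p,q,T,1/\delta)$ and a matrix $U\succ0$ with*
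$$f(U)-f^*\le2pq\,2^{-T}$$
*such that Algorithm 1 returns $\widehat X$ with $d(\widehat X,U)\le\delta$ with probability at least $0.9$.*

**Remark 1 (Why not one large regression?).** A single design of size $pa\times qb$ has relative slack $1-qb/(pa)$. If positive, this is at least $1/(pa)$, so slack $\tau$ requires $1/\tau$ rows. In Algorithm 1, the tiny slack appears only in the analysis, and the sizes are polynomial in $\log(1/\tau)$.

**Remark 2 (Why is the sampling noise harmless?).** The curvature of $F$ can be of order $2^{-T}$, while the noise is only inverse-polynomially small. An absolute concentration bound would therefore be useless. Lemma 3 proves a relative bound: simultaneously for all subspaces, the derivative of $F$ under dilation of the subspace is a small fraction of the corresponding second derivative. Lemma 1 converts this into a distance bound without any spectral gap.

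## 3 High-Accuracy Method

**Method.** Run Algorithm 1 with
$$\delta=\frac{10^{-4}}{p+q},\qquad T=\lceil\log_2(4\cdot10^4\,pq/\varepsilon)\rceil.$$
Change bases so that $\widehat X$ and $(p\,\Phi_{\mathcal A}(\widehat X))^{-1}$ become identities. This shifts $\ell$ by a constant. For $Z=\operatorname{diag}(X,Y)$, define
$$\ell_\lambda(Z)=\ell(Z)+\lambda\operatorname{tr}(Z+Z^{-1}-2I).$$
We store $Z=hh^\top$ with $h$ block diagonal. A Newton step minimizes the second-order expansion of $H\mapsto\ell_\lambda(he^Hh^\top)$ over symmetric $H=\operatorname{diag}(H_1,H_2)$ and sets $h\leftarrow he^{H/2}$.

Start at $Z=I$ and $\lambda=1$. Halve $\lambda$ and take nine Newton steps, repeating until $\lambda\le\varepsilon$. This decreasing regularization follows Marteau-Ferey et al. (2019).

**Theorem 2 (Parallel operator scaling).** *Under Assumption 1, let $\varepsilon\in(0,1)$ and $n=m+p+q+\log(1/\varepsilon)$. With probability at least $0.9$, the method returns $X,Y$ with $\ell(X,Y)\le\ell^*+\varepsilon$, using*
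$$\text{work }\ \mathrm{poly}(n)\qquad\text{and}\qquad\text{depth }\ O\big(\log(n/\varepsilon)\log^2n\big).$$
*For $w$-bit integer inputs, it can be implemented with $\mathrm{poly}(n,w)$ bit operations and depth $\log(n/\varepsilon)\,\mathrm{polylog}(nw)$.*

**Theorem 3 (Coprime dimensions).** *If in addition $\gcd(p,q)=1$, the same guarantee is attainable with work $\mathrm{poly}(n)$ and depth $O(\log^3n)$. In the bit model, the work is $\mathrm{poly}(n,w)$ and the depth is $\mathrm{polylog}(nw)$.*

Thus, in terms of the input length, error $2^{-\mathrm{polylog}}$ is attainable in RNC on all instances with bounded likelihood. Error $2^{-\mathrm{poly}}$ is attainable in RNC for coprime dimensions. Both results extend to the usual notion of balance.

**Corollary 1 (Balanced scalings and Forster transforms).** *For $\xi\in(0,1)$, take $\varepsilon=\xi^2/(4(p+q))$. Whenever $\ell(X,Y)\le\ell^*+\varepsilon$, the matrices $B_i=Y^{1/2}A_iX^{1/2}$ satisfy*
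$$\Big\|q\sum_iB_i^\top B_i-I\Big\|_2\le\xi,\qquad\Big\|p\sum_iB_iB_i^\top-I\Big\|_2\le\xi.$$
*In Example 1, the unit vectors $u_i=X^{1/2}v_i/\|X^{1/2}v_i\|$ satisfy $\|\frac qm\sum_iu_iu_i^\top-I\|_2\le\xi$.*

## 4 Conclusions, Discussions, and Future Directions

Kronecker maximum likelihood, Tyler's estimator and Forster transforms can be computed to high accuracy with logarithmically many rounds of linear algebra, on arbitrary data with bounded likelihood. The result concerns parallel complexity. The polynomial work bound has a large exponent, and we make no claim of practicality. Reducing that exponent and removing the randomness are natural next questions.

# Appendices

## A Proofs for Section 2.2

Fix a list, a parameter $\theta$ and any point $U\succ0$. Put $S=I+\theta\Phi(U)$. For a projector $\Pi$ of rank $c$, define
$$M=\theta S^{-1/2}\Phi(U^{1/2}\Pi U^{1/2})S^{-1/2},\qquad \mathcal G(\Pi)=\operatorname{tr}M-\theta c,\qquad\mathcal E(\Pi)=\operatorname{tr}M(I-M).$$
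Then $\mathcal G$ and $\mathcal E$ are the first two derivatives of $F(U^{1/2}e^{t\Pi}U^{1/2})$ at $t=0$.

Let $\mu$ range over the generalized eigenvalues of the pair $(S_1,S-S_1)$, where $S_1=\theta\Phi(U^{1/2}\Pi U^{1/2})$. Then
$$\operatorname{tr}M=\sum\frac{\mu}{1+\mu},\qquad\mathcal E(\Pi)=\sum\frac{\mu}{(1+\mu)^2}.\tag{2}$$
As a function of $\log\mu$, the second summand is the derivative of the first, and its logarithm is $1$-Lipschitz. If each member of the pair changes by a factor $e^{\pm t}$ in the semidefinite order, the min-max principle shows that each $\mu$ changes by at most a factor $e^{\pm2t}$. The same then holds for $\mathcal E(\Pi)$.

### A.1 Equilibria

**Lemma 1 (Stability without a spectral gap).** *Suppose that, at a point $U$, every nonzero projector satisfies $|\mathcal G(\Pi)|\le\beta\,\mathcal E(\Pi)$, where $\beta\le1/(4q)$. Then there is a $\theta$-equilibrium within distance $2q\beta$ of $U$.*

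*Proof.* Replacing $B_i$ by $B_iU^{1/2}$, assume $U=I$. Note that $\mathcal E(\Pi)>0$. Otherwise $M\prec I$ would force $M=0$, and then $\mathcal G(\Pi)\ne0$.

Fix an orthonormal basis $u_1,\dots,u_q$ and let $\phi(t)=F(\sum_je^{t_j}u_ju_j^\top)$. Set $S_0=I$, $t_0=0$, and
$$S_j=\theta\Phi(u_ju_j^\top),\qquad S(t)=\sum_{j=0}^qe^{t_j}S_j,\qquad M_j(t)=e^{t_j}S(t)^{-1/2}S_jS(t)^{-1/2}.$$
Since $\sum_{j=0}^qM_j(t)=I$, differentiation gives, with $x_0=y_0=0$,
$$\nabla^2\phi(t)[x,y]=\sum_{0\le j<l\le q}w_{jl}(t)(x_j-x_l)(y_j-y_l),\qquad w_{jl}=\operatorname{tr}M_jM_l\ge0.$$
In particular, $\phi$ is convex. For $J\subseteq[q]$, let $\Pi_J=\sum_{j\in J}u_ju_j^\top$. By (2),
$$\sum_{j\in J,\ l\in\{0,\dots,q\}\setminus J}w_{jl}(t)\ge e^{-2\|t\|_\infty}\mathcal E(\Pi_J).$$

Let $t$ minimize $\phi$ on $[-1,1]^q$, and suppose $R=\|t\|_\infty>0$. Take consecutive distinct values $v<v'$ among $t_0,\dots,t_q$. If $v\ge0$, let $J=\{j:t_j\ge v'\}$. Lowering these coordinates is feasible, so $\nabla\phi(t)\cdot\mathbf1_J\le0$. Hence
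$$\beta\mathcal E(\Pi_J)\ge(\nabla\phi(t)-\nabla\phi(0))\cdot\mathbf1_J=\int_0^1\nabla^2\phi(st)[t,\mathbf1_J]\,ds\ge(v'-v)\,\mathcal E(\Pi_J)\frac{1-e^{-2R}}{2R}.$$
Otherwise $v'\le0$, and raising the coordinates in $\{j:t_j\le v\}$ gives the same bound on $v'-v$.

There are at most $q$ gaps, and they sum to at least $R$. Thus $1-e^{-2R}\le2q\beta$, which gives $R\le2q\beta\le\frac12$. The minimizer is interior, so it minimizes $\phi$ globally.

This holds for every orthonormal basis. Therefore $F$ attains its global minimum in the compact ball of radius $2q\beta$ around $I$. ∎

**Lemma 2 (Equilibria of the input).** *Under Assumption 1, let $0<\tau\le1/(4pq)$ and $\theta(\tau)=(1-\tau)p/q$. Then $\mathcal A$ has a $\theta(\tau)$-equilibrium $U$, and:*

*(i) $f(U)-f^*\le2pq\tau$.*

*(ii) If $|\tau'-\tau|\le\xi\tau$ and $\xi\le1/(8q)$, there is a $\theta(\tau')$-equilibrium within distance $5q\xi$ of $U$.*

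*Proof.* **Existence.** Write $\theta=\theta(\tau)$. We have
$$F(U)\ge\tau\log\det(I+\theta\Phi(U))+(1-\tau)p(f^*+\log\theta),\qquad F(U)\ge-\theta\log\det U.$$
On a sublevel set, the first inequality bounds $\operatorname{tr}(U\Phi^*(I))$, and hence $U$, from above. The second bounds $\det U$ from below. Sublevel sets are therefore compact, and $F$ has a minimizer $U$.

**Near-optimality.** We adapt the Hall-type argument of Linial et al. (2000). Let
$$\Psi(X)=\tfrac\theta pS^{-1/2}\Phi(U^{1/2}XU^{1/2})S^{-1/2}.$$
Then $\Psi(I)\preceq I/p$, and (1) gives $\Psi^*(I)=(1-\tau)I/q$.

For $X,Y\succ0$ with eigenbases $(u_l)$ and $(v_j)$, put $P_{jl}=v_j^\top\Psi(u_lu_l^\top)v_j\ge0$. Its row sums are at most $1/p$, its column sums are at most $1/q$, and its total is $1-\tau$.

For a row set $J_1$ and a column set $J_2$, let $\sigma=|J_1|/p+|J_2|/q-1$. If $\sigma>0$, then $\sigma\ge1/(pq)$, and so
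$$P(J_1\times J_2)\ge\sigma-\tau\ge(1-pq\tau)\sigma.$$
By max-flow min-cut, $P\ge(1-pq\tau)\pi$ entrywise for some coupling $\pi$ of the uniform distributions on $[p]$ and $[q]$. Weighted AM–GM gives
$$\operatorname{tr}(Y\Psi(X))\ge(1-pq\tau)\det(X)^{1/q}\det(Y)^{1/p}.$$
Taking $Y=\Psi(X)^{-1}$ yields
$$\tfrac1p\log\det\Psi(X)-\tfrac1q\log\det X\ge\log\frac{1-pq\tau}{p}.$$
The left side equals $f(U^{1/2}XU^{1/2})$ plus a constant, and at $X=I$ it is at most $\log(1/p)$. Hence $f(U)-f^*\le-\log(1-pq\tau)\le2pq\tau$.

**Dependence on $\tau$.** At $U$, we have $\operatorname{tr}M=pc/q-\tau pc/q$. Since $\tau pc/q\le1/(4q)$, this number is at distance at least $\tau pc/q$ from the integers. Applying $x(1-x)\ge\frac12\operatorname{dist}(x,\mathbb Z)$ to the eigenvalues of $M$ gives $\mathcal E(\Pi)\ge\tau pc/(2q)$.

Now use the parameter $\theta'=\theta(\tau')$ at the point $(\theta/\theta')U$. The matrix $M$ is unchanged, and
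$$|\mathcal G(\Pi)|=|\theta-\theta'|c\le2\xi\,\mathcal E(\Pi).$$
Lemma 1 and $|\log(\theta/\theta')|\le\xi$ prove (ii). ∎

### A.2 Repeated Regression

*Proof of Theorem 1.* **Parameters.** With sufficiently large constants, set
$$\zeta=\lceil Cq^2/\delta\rceil^{-1},\qquad k=\lceil C(q^3T^2/\zeta)^3\rceil,$$
$$s=1600\,p\,(qk^3/\zeta)^2,\qquad b=s/\zeta,\qquad r=\log(120Tb).$$
Both $s$ and $b$ are multiples of $k$ and of $p$. Since $T\ge\log_2p$, both $r$ and $\log b$ are $O(T+\log k)$.

Let $\tau_\pm=(1\pm\zeta)2^{-T}$. Lemma 2 provides $\theta(\tau_\pm)$-equilibria $U_\pm$ with
$$d(U_+,U_-)\le15q\zeta,\qquad f(U_-)-f^*\le2pq\,2^{-T}.$$
We prove the theorem with $U=U_-$.

**Following the two equilibria.** The operation $\mathrm{Stack}_a$, together with $\theta\mapsto a\theta$, multiplies $F$ by $a$. It therefore preserves equilibria, as does $\mathrm{Shorten}$.

Split each $\mathrm{Regress}_b$ into $b/k$ consecutive applications of $\mathrm{Regress}_k$. These produce the same residuals up to an orthogonal change of basis. Each batch uses fresh signs and lowers $\theta$ by $k$. The parameters start at $(1-\tau_\pm)b$ and equal $(1-2^t\tau_\pm)b$ after round $t$.

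We follow $U_-$ to the end, where its parameter is $\zeta b=s$. The parameter of $U_+$ is $b-s$ after the last stacking. We follow it until it reaches $k^3$, at which point $s+k^3$ blocks remain. Throughout, the parameters being followed are at least $k^3$.

By Lemma 3 below, a batch moves an equilibrium by at most $Crq^3k^{-1/2}\cdot k/\theta$. A union bound over both sequences gives failure probability at most $6Tbe^{-r}=0.05$.

Since $k/\theta\le\log(\theta/(\theta-k))$, the sum of $k/\theta$ along either sequence telescopes to at most $\log(2^Tb)$. The total displacement is thus at most
$$Cq^3(T+\log k)^2/\sqrt k\le\zeta.$$
Call the resulting equilibria $U_\pm'$.

**Reading off the output.** Let $G=\sum_iB_i^\top B_i$ for the final list. Equation (1) gives
$$G\succeq(U_-')^{-1}\succeq e^{-\zeta}U_-^{-1}.$$
Apply Lemma 4 below to $U_+'$ and the remaining $s+k^3$ blocks. With probability at least $0.96$,
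$$\operatorname{tr}(U_+'G)\le(1+\zeta)^2q.$$
Since $d(U_+',U_-)\le16q\zeta$, the matrix $U_-^{1/2}GU_-^{1/2}$ has trace at most $q(1+Cq\zeta)$. Its eigenvalues are all at least $1-\zeta$, so they are all at most $1+Cq^2\zeta$. Hence $d(G^{-1},U_-)\le\delta$. ∎

**Lemma 3 (One batch).** *Let $U$ be a $\theta$-equilibrium of $\mathcal B$. Suppose $r\ge2$, $\theta\ge k^3$, and $\omega:=rq^2/\sqrt k$ is below a small absolute constant. With probability at least $1-3e^{-r}$, the design in $\mathrm{Regress}_k(\mathcal B)$ has full column rank, and the output has a $(\theta-k)$-equilibrium within distance $Cq\omega k/\theta$ of $U$.*

*Proof.* **Normalization.** Assume $U=I$. This change of basis does not alter the range of the design $L$. Put
$$\alpha=k/\theta\le k^{-2},\qquad \Gamma=S^{-1},\qquad \bar B_i=\sqrt\theta S^{-1/2}B_i,\qquad \Psi=\Phi_{\bar{\mathcal B}}.$$
Then $\Psi(I)=I-\Gamma$ and $\Psi^*(I)=\theta I$. Let $K=\sqrt\theta S^{-1/2}L$ and $W=K^\top K$, so that $\mathbb EW=\theta I$.

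For a nonzero projector $\Pi$ of rank $c$, write $M=\Psi(\Pi)$, $N=I-M$ and $\mathcal E=\operatorname{tr}MN$. We have
$$\operatorname{tr}M=\theta c,\qquad\Psi(I-\Pi)=N-\Gamma\succeq0.$$
Partition $K=[K_1,K_2]$, and $W$ accordingly, along the ranges of $I_k\otimes\Pi$ and its complement. Set
$$a_1=\|N^{1/2}K_1\|_F^2,\qquad a_2=\|M^{1/2}K_2\|_F^2.$$

**Relative concentration, uniformly in $\Pi$.** Bonami's inequality states that a polynomial $h$ of degree at most two in independent signs satisfies $\|h\|_{L^r}\le(r-1)\|h\|_{L^2}$ for $r\ge2$ (O'Donnell, 2014, Theorem 9.21). Minkowski's inequality extends this to Euclidean-valued polynomials.

Consider a $d_0$-dimensional linear space of such polynomials, and apply the bound to the concatenation of an $L^2$-orthonormal basis. Markov's inequality and Cauchy–Schwarz show that, with probability at least $1-e^{-r}$,
$$\|h\|\le er\sqrt{d_0}\,\|h\|_{L^2}\quad\text{for every }h\text{ in the space}.\tag{3}$$

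For projectors $\Pi_1,\Pi_2$, expanding in the signs gives
$$\begin{aligned}\mathbb E\|(I_k\otimes\Pi_1)(W-\theta I)(I_k\otimes\Pi_2)\|_F^2&\le2k^2\sum_{i,i'}\|\Pi_1\bar B_i^\top\bar B_{i'}\Pi_2\|_F^2\\&=2k^2\operatorname{tr}\big(\Psi(\Pi_1)\Psi(\Pi_2)\big).\end{aligned}$$
This is at most $2k^2q\theta$ for the pair $(I,I)$, and at most $2k^2\mathcal E$ for $(\Pi,I-\Pi)$. These matrix polynomials span a space of dimension at most $q^4$.

Each of $a_1,a_2$ is a sum of $k$ independent positive semidefinite quadratic forms. The individual means are $\mathcal E$ and $\mathcal E-\operatorname{tr}M\Gamma$, respectively, so each sum has variance at most $2k\mathcal E^2$. As $\Pi$ varies, both sums lie in the span of
$$\operatorname{tr}\big(K^\top ZK(I_k\otimes H)\big),\qquad Z\in\operatorname{span}(I,\operatorname{range}\Psi),\quad H\in\mathbb R^{q\times q}.$$
This span has dimension at most $2q^4$.

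Apply (3) to these two spaces, after centering, and to the line spanned by $W-\theta I$. With probability at least $1-3e^{-r}$, for all $\Pi$ simultaneously,
$$\|W/\theta-I\|_2\le C\omega,\qquad\|W_{12}\|_F\le Crq^2k\sqrt{\mathcal E},\tag{4}$$
$$a_1=k\mathcal E+O(\omega k\mathcal E),\qquad a_2=k(\mathcal E-\operatorname{tr}M\Gamma)+O(\omega k\mathcal E).\tag{5}$$
We work on this event. It implies that $K$ has full column rank. The identity $(W^{-1})_{12}=-W_{11}^{-1}W_{12}(W^{-1})_{22}$ then gives
$$\|(W^{-1})_{12}\|_F\le Crq^2k\sqrt{\mathcal E}/\theta^2.\tag{6}$$

**Effect of the projection.** Let $P=KW^{-1}K^\top$. Since $kc=\operatorname{tr}(I_k\otimes\Pi)$,
$$kc-\operatorname{tr}PM=\operatorname{tr}\left(W^{-1}\begin{bmatrix}K_1^\top NK_1&-K_1^\top MK_2\\K_2^\top NK_1&-K_2^\top MK_2\end{bmatrix}\right).$$
By (4), the diagonal blocks contribute $(a_1-a_2)/\theta+O(\omega(a_1+a_2)/\theta)$.

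Each off-diagonal block has Frobenius norm $O(\sqrt{\theta k\mathcal E})$, because $\|K\|_2=O(\sqrt\theta)$ and $a_1,a_2=O(k\mathcal E)$. By (6), these blocks contribute $O(rq^2\alpha^{3/2}\mathcal E)=O(\omega\alpha\mathcal E)$. Using (5), we obtain
$$kc-\operatorname{tr}PM=\alpha\operatorname{tr}M\Gamma+O(\omega\alpha\mathcal E).\tag{7}$$

Next, split $W^{-1}$ into its first block column, its $(2,2)$ block and its $(1,2)$ block. This gives
$$\|M^{1/2}PN^{1/2}\|_F\le C\Big(\sqrt{a_1/\theta}+\sqrt{a_2/\theta}+\theta\|(W^{-1})_{12}\|_F\Big)\le C\omega\sqrt{\mathcal E}.$$
The same bound holds with $\Gamma$ in place of $N$, since $\Gamma\preceq N$.

Let $V$ be an orthonormal basis of $\ker K^\top$. Write $\widetilde M=V^\top MV$, and define $\widetilde N,\widetilde\Gamma$ likewise. We have $\operatorname{tr}\widetilde M\widetilde N=\|M^{1/2}(I-P)N^{1/2}\|_F^2$, and similarly for $\Gamma$. The triangle inequality and $\operatorname{tr}M\Gamma\le\mathcal E$ yield
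$$\operatorname{tr}\widetilde M\widetilde N=(1+O(\omega))\mathcal E,\qquad\operatorname{tr}\widetilde M\widetilde\Gamma=\operatorname{tr}M\Gamma+O(\omega\mathcal E).\tag{8}$$

**Cancellation.** Let $\mathcal G',\mathcal E'$ be the derivatives for the residual list, at the point $I$ and parameter $\theta-k$. The generalized eigenvalues in (2) do not depend on the basis used for $\ker L^\top$. In the basis $S^{-1/2}V$, the relevant pair is
$$(1-\alpha)\big(\widetilde M,\ \widetilde N+\alpha'\widetilde\Gamma\big),\qquad\alpha'=\frac\alpha{1-\alpha}.$$
Since $\widetilde\Gamma\preceq\widetilde N$, equations (2) and (8) give
$$\mathcal E'(\Pi)\ge\frac{\operatorname{tr}\widetilde M\widetilde N}{1+\alpha'}\ge\frac{\mathcal E}{2}.$$
Also, $\alpha\widetilde\Gamma\preceq I-(I+\alpha'\widetilde\Gamma)^{-1}\preceq\alpha'\widetilde\Gamma$. Therefore
$$\begin{aligned}\mathcal G'(\Pi)&=\operatorname{tr}\big((I+\alpha'\widetilde\Gamma)^{-1}\widetilde M\big)-(\theta-k)c\\&=(kc-\operatorname{tr}PM)-\alpha(1+O(\alpha))\operatorname{tr}\widetilde M\widetilde\Gamma.\end{aligned}$$
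By (7) and (8), the two terms $\alpha\operatorname{tr}M\Gamma$ cancel. Thus $|\mathcal G'(\Pi)|\le C\omega\alpha\,\mathcal E'(\Pi)$ for every $\Pi$. Our assumptions ensure $C\omega\alpha\le1/(4q)$, and Lemma 1 finishes the proof. ∎

**Lemma 4 (The last regression).** *Let $U$ be a $\theta$-equilibrium of $\mathcal B$, with $\theta\ge1$. If $\zeta\in(0,1)$ and $s\ge1600(q\theta/\zeta)^2$, then with probability at least $0.96$, the list $\mathcal B'=\mathrm{Regress}_s(\mathcal B)$ satisfies $\operatorname{tr}\Phi_{\mathcal B'}(U)\le(1+\zeta)^2q$.*

*Proof.* We use the head–tail argument of Halko et al. (2011). Assume $U=I$ and diagonalize $\Sigma=\Phi(I)=\operatorname{diag}(\lambda_j)$. Taking traces in (1) gives
$$\sum_j\frac{\lambda_j}{1+\theta\lambda_j}=q.$$
The *head* $\{j:\theta\lambda_j>\zeta\}$ therefore has size $h\le2q\theta/\zeta$. The remaining eigenvalues have sum $\sigma\le(1+\zeta)q$. If $h=0$, we are done.

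Let $\Omega$ consist of the head rows of $L$, each divided by $\sqrt{\lambda_j}$, and let $Z$ consist of the other rows. Then $\mathbb E\Omega\Omega^\top=sI$ and $\mathbb EZ\Omega^\top=0$. Any two rows $x,y$ of a single block satisfy $\operatorname{Var}\langle x,y\rangle\le2\,\mathbb E\|x\|^2\,\mathbb E\|y\|^2$. Hence
$$\mathbb E\|\Omega\Omega^\top-sI\|_F^2\le2sh^2,\qquad\mathbb E\|Z\Omega^\top\|_F^2\le2sh\sigma.$$
With probability at least $0.96$, both quantities are at most $50$ times these bounds. In that case,
$$\Omega\Omega^\top\succeq\tfrac s2I,\qquad\|Z\Omega^+\|_F^2\le400h\sigma/s\le\zeta\sigma.$$
The columns of $L\Omega^+=[\Sigma_{\rm head}^{1/2};Z\Omega^+]$ are annihilated by $Q^\top$. The head thus contributes at most $\zeta\sigma$ to $\operatorname{tr}(Q^\top\Sigma Q)$, and the tail contributes at most $\sigma$. ∎

## B Proofs for Section 3

### B.1 Newton Refinement

At $Z=hh^\top$, put $\phi_H(t)=\ell_\lambda(he^{tH}h^\top)$ and $\|H\|_Z^2=\phi_H''(0)$. If $\lambda>0$, let $\mathcal H$ be the space of all symmetric $H=\operatorname{diag}(H_1,H_2)$. If $\lambda=0$, impose also $\operatorname{tr}H_1=\operatorname{tr}H_2$. This restriction loses nothing, because $\ell(cX,Y/c)=\ell(X,Y)$.

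The next lemma uses the local stability of the Hessian, as in Allen-Zhu et al. (2018).

**Lemma 5 (Newton step).** *Suppose $\|H\|_Z^2\ge\mu\|H\|_F^2$ on $\mathcal H$, and $\Delta:=\ell_\lambda(Z)-\inf\ell_\lambda\le\mu/1000$. Then the Newton step in $\mathcal H$ has Frobenius norm at most $1/16$, and the new gap is at most $\min\{5\Delta/6,\ C\Delta^{3/2}/\sqrt\mu\}$.*

*Proof.* Diagonalizing $H$ shows that $\phi_H$ is an affine function plus a nonnegative combination of exponentials $e^{ct}$ with $|c|\le2\|H\|_F$. It is therefore convex, and for $\|H\|_F\le\chi$,
$$\tfrac12e^{-2\chi}\|H\|_Z^2\le\phi_H(1)-\phi_H(0)-\phi_H'(0)\le\tfrac12e^{2\chi}\|H\|_Z^2.\tag{9}$$
Let $\nu$ be the $\|\cdot\|_Z$-length of the Newton step. If $\nu=0$, convexity gives $\Delta=0$. If $\nu\ge\sqrt\mu/16$, a step of length $\sqrt\mu/32$ in the Newton direction would gain at least
$$\frac\mu{512}-\frac56\cdot\frac\mu{1024}>\frac\mu{1000},$$
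which is impossible. Thus $\chi:=4\nu/\sqrt\mu\le1/4$, and the step has Frobenius norm at most $1/16$.

By (9), $\phi_H(1)>\phi_H(0)$ whenever $\|H\|_Z=4\nu$. Convexity along rays confines the infimum to this ball, so $\Delta\le\frac12e^{2\chi}\nu^2\le\nu^2$.

The Newton step gains at least $(1-\frac12e^{2\chi})\nu^2\ge\nu^2/6$. This proves the first bound and shows $\nu^2\le6\Delta$. The remaining gap is at most $(e^{2\chi}-1)\nu^2$, which proves the second. ∎

*Proof of Theorem 2 (arithmetic model).* Assume the event of Theorem 1. In the new bases, the point $Z_\circ$ given by $U$ and $(p\Phi(U))^{-1}$ satisfies
$$d(Z_\circ,I)\le\delta,\qquad\ell(Z_\circ)-\ell^*\le10^{-4}\varepsilon/2.$$
Consequently, for $\lambda\ge\varepsilon/2$,
$$0\le\inf\ell_\lambda-\ell^*\le10^{-4}\lambda+2(p+q)\delta^2\lambda\le\lambda/4000.\tag{10}$$
The regularizer contributes $\lambda\operatorname{tr}(H^2(h^\top h+(h^\top h)^{-1}))\ge2\lambda\|H\|_F^2$ to the Hessian. We may therefore take $\mu=\lambda$ in Lemma 5.

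We maintain the invariant $\ell_\lambda(Z)-\ell^*\le\lambda/2000$. It holds initially because $f(\widehat X)\le f(U)+2\delta$. After halving $\lambda$, the left side is at most $\lambda/1000$ for the new $\lambda$, so Lemma 5 applies. Nine steps reduce $\Delta$ below $\lambda/5000$, and (10) restores the invariant. There is room for an additional error of $10^{-6}\varepsilon$ per step. At termination, $\ell(Z)-\ell^*\le\varepsilon$.

It remains to approximate the matrix exponential. At each iterate, $x=\operatorname{tr}(Y\Phi(X))$ satisfies $x-1-\log x\le\ell(Z)-\ell^*$, as one sees by rescaling $X$. Hence $x=O(1)$. The bound on $\ell_\lambda-\ell^*$ also keeps $Z$ within constant distance of $I$. So $\ell_\lambda$ is $O(p+q)$-Lipschitz in $d$ near the iterates, and a Taylor polynomial of degree $O(\log(n/\varepsilon))$ suffices.

There are $O(\log(n/\varepsilon))$ regression rounds and Newton steps. Each takes work $\mathrm{poly}(n)$ and depth $O(\log^2n)$. ∎

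*Proof of Corollary 1.* Minimizing over $X$ alone decreases $\ell$ by $\frac1q\sum_j(x_j-1-\log x_j)$, where the $x_j$ are the eigenvalues of $q\sum_iB_i^\top B_i$. Each summand is therefore at most $\xi^2/4$, which forces $|x_j-1|\le\xi$. The argument for $Y$ is identical. For Example 1, first replace $Y$ by its optimizer $(p\Phi(X))^{-1}$. Then $q\sum_iB_i^\top B_i=\frac qm\sum_iu_iu_i^\top$. ∎

*Proof of Theorem 3 (arithmetic model).* Use Theorem 2 to reach gap $c_0(p+q)^{-5}$, for a small absolute constant $c_0$. We claim that at every point with at most twice this gap, Lemma 5 applies with $\lambda=0$ and $\mu=(p+q)^{-5}$.

Let $H\in\mathcal H$ be nonzero, and let $x_l,y_j$ be the eigenvalues of $H_1,H_2$. In their eigenbases,
$$\|H\|_Z^2=\sum_{j,l}P_{jl}(x_l+y_j)^2,\qquad P_{jl}\ge0.$$
By Corollary 1, the row and column sums of $P$ are $(1\pm\xi)/p$ and $(1\pm\xi)/q$, with $\xi=1/(4pq)$.

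The $p+q$ numbers $x_l,-y_j$ sum to zero, so their range is at least $\|H\|_F/\sqrt{p+q}$. Some gap between consecutive values is therefore at least $\|H\|_F(p+q)^{-3/2}$.

Let $J_1,J_2$ be the rows and columns above this gap. They are neither both empty nor both full. By coprimality, the weight of $P$ crossing the gap is at least
$$\left|\frac{|J_1|}p-\frac{|J_2|}q\right|-2\xi\ge\frac1{2pq}\ge\frac1{(p+q)^2}.$$
This proves the claim.

Unregularized Newton steps now send $\Delta/\mu$ to at most $C(\Delta/\mu)^{3/2}$. With the exponential approximated as before, $O(\log n)$ steps reach error $\varepsilon$, since $\log(1/\varepsilon)\le n$. The total depth is $O(\log^3n)$. ∎

### B.2 Bit Complexity

Here $\mathrm{poly}$ means polynomial in $n$ and $w$.

**Regularizing the input.** We use the following bound of Allen-Zhu et al. (2018, Sections 2.2 and 6). For a square integer list whose objective $f$ is bounded below on Hermitian positive definite matrices, there is an $\varepsilon$-minimizer with condition number $2^{\mathrm{poly}}$.

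This minimizer can be taken real. Indeed, $f$ is geodesically convex and invariant under complex conjugation. The geodesic midpoint of $X$ and $\overline X$ is real, has no larger objective, and is no worse conditioned. The same argument shows that the real and Hermitian infima agree.

For rectangular data, apply the bound to the square list $A_i\otimes e_je_l^\top$, with $e_j\in\mathbb R^q$ and $e_l\in\mathbb R^p$. For a point $Z$ on $\mathbb R^q\otimes\mathbb R^p$, let $X$ be the average of its $p$ diagonal blocks. Fischer's inequality and concavity of $\log\det$ show that the square objective at $Z$ is at least $\log p+f(X)$, with equality at $Z=X\otimes I$. Thus $f$ also has an $\varepsilon$-minimizer $X$ with condition number $2^{\mathrm{poly}}$.

Append the matrices $\eta\,e_le_j^\top$ to $\mathcal A$. Since $\Phi_{\mathcal A}(I)$ is integral and positive definite, a choice $\eta=2^{-\mathrm{poly}}$ ensures
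$$\eta^2\operatorname{tr}(X)I\preceq\varepsilon\Phi_{\mathcal A}(X).$$
The modification increases $\ell$ pointwise and increases its infimum by at most $2\varepsilon$. After rescaling $\varepsilon$ by a constant, it suffices to solve the modified instance.

**Rounding the regressions.** The matrix $J=\sum_i\operatorname{vec}(B_i)\operatorname{vec}(B_i)^\top$ now starts with spectrum in $[2^{-\mathrm{poly}},2^{\mathrm{poly}}]$. Stacking divides its eigenvalues by $a$, regression compresses it to a subspace, and shortening preserves it. Its spectrum therefore stays in a range of this form.

Within a round, compute orthogonal bases exactly over the rationals and postpone their normalization. Every output entry is then a rational number divided by the square root of a rational number. Rounding these entries to $\mathrm{poly}$ bits changes $J$ by a factor $e^{\pm\eta'}$ in the semidefinite order, where we may take $\eta'=\zeta/(10qT)$. The same factor applies to $\Phi(X)$ for every $X\succeq0$. Treat the initial stacking in the same way.

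By (2), an equilibrium of the unrounded list satisfies $|\mathcal G|\le2\eta'e^{2\eta'}\mathcal E$ for the rounded list. By Lemma 1, all the roundings together add at most $\zeta$ to the displacement. This changes only absolute constants in the proof of Theorem 1.

**Rounding the Newton steps.** Run Theorem 1 with $\delta/2$, and use sufficiently accurate rational approximations for the change of bases. The transformed data are bounded, the iterates stay within constant distance of $I$, and the Newton systems have condition number $\mathrm{poly}(n)/\varepsilon$. In Theorem 3, the bound on the iterates follows because the lengths of the final steps are bounded by a geometrically decreasing sequence.

Rounding $h$ to $\mathrm{poly}$ bits after each step therefore meets the allowed error. Exact linear algebra and approximate square roots on numbers of this length take polynomial work and polylogarithmic Boolean depth. This proves the bit-model statements of Theorems 2 and 3. ∎
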